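\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Exact Convergence Rates of the Rank-Restricted Soft SVD Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rank-Restricted Soft SVD (RRSS) algorithm of Hastie et al.\ soft-thresholds a large matrix by alternating ridge regressions with thin SVDs. Panagoda, Berry and Antil analyzed it in the generic case, assuming that the signs chosen in these SVDs converge. We prove that the fitted matrices converge for every input, every initial subspace and every choice of SVDs, and we determine both the limit and the exact rate. The error after $k$ steps is $O(\rho^k)$ for an explicit $\rho$, with a matching lower bound for all initial scales but at most one. From a random start the limit is optimal, and $\rho<1$ unless one of the retained singular values equals the threshold $\lambda$. In that case the error is $\lambda/k+O(k^{-2})$. A sign rule can fail when singular values repeat, but accumulating one small rotation makes the factors converge in all cases. We also bound the cost after finitely many steps without any spectral gap, with an asymptotically sharp constant. The proofs rest on the fact that the iteration preserves the Loewner order.
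\end{abstract}

\noindent\textbf{Key words.} soft SVD, alternating ridge regression, convergence rate, operator monotone function

\noindent\textbf{AMS subject classifications.} 65F55, 65F15, 15A45

\section{The Rank-Restricted Soft SVD}

Given $X\in\R^{n\times m}$, an integer $1\le r\le\min\{m,n\}$ and $\lambda>0$, we study the problem
\begin{equation}\label{rrss}
\min_{A\in\R^{n\times r},\,B\in\R^{m\times r}}\ \frac12\|X-AB^\top\|_F^2+\frac\lambda2\left(\|A\|_F^2+\|B\|_F^2\right).
\end{equation}
The nuclear norm satisfies $2\|AB^\top\|_*\le\|A\|_F^2+\|B\|_F^2$, with equality when $A$ and $B$ share the singular values of an SVD of the product evenly. Hence \eqref{rrss} amounts to minimizing
\[
\Phi(Z)=\frac12\|X-Z\|_F^2+\lambda\|Z\|_*
\]
over matrices of rank at most $r$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$, continued by zeros, and let $d_i=(s_i-\lambda)^+$. A minimizer $Z_\opt$ is obtained from a rank-$r$ truncated SVD of $X$ by replacing $s_i$ with $d_i$ \cite{Hastie}. The minimum is
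\[
\Phi_\opt=\frac12\|X\|_F^2-\frac12\sum_{i\le r}d_i^2 .
\]

The RRSS algorithm of Hastie et al.\ \cite{Hastie} minimizes \eqref{rrss} over one factor at a time and rebalances after each regression. Put $f(t)=t/(t+\lambda)$, and let $X_k=X^\top$ for odd $k$ and $X_k=X$ for even $k$. Start from $U_0\in\R^{n\times r}$ with orthonormal columns and $D_0=\sqrt\delta\,I$, where $\delta>0$; the usual choice is $\delta=1$. Step $k$ computes a thin SVD
\begin{equation}\label{step}
X_kU_{k-1}f(D_{k-1}^2)=U_kD_k^2V_k^\top .
\end{equation}
A step is one regression, so two steps make one sweep. The matrix fitted by this regression is
\begin{equation}\label{fit}
Z_k=U_{k-1}V_kD_k^2U_k^\top\quad(k\text{ odd}),\qquad Z_k=U_kD_k^2V_k^\top U_{k-1}^\top\quad(k\text{ even}).
\end{equation}

Hastie et al.\ argued for convergence by analogy with subspace iteration, and proved an $O(1/k)$ stationarity bound for their matrix completion method. The stationary points of \eqref{rrss} are classified in \cite{Udell}. The closest work to ours, and the only dedicated analysis of \eqref{step} that we know, is by Panagoda, Berry and Antil \cite{PBA}. They take the stored matrices $U_kD_k$ as the factors, show that the sign ambiguity of the SVD can spoil their product, and propose the sign rule $V_k^\top\vec1\ge0$. Their main result \cite[Theorem 4.2]{PBA} gives convergence, and the limiting cost, when the sign choices converge. Its proof takes a generic start and follows the singular vectors one at a time, which uses all the ratios $s_{i+1}/s_i$ with $i\le r$. It then perturbs a scalar recursion that contracts when $s_i\ne\lambda$. It does not identify the rate of $Z_k$ or bound the cost after a given number of steps.

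More is known for $\lambda=0$, where alternating least squares is subspace iteration \cite{STT} and gap-free bounds are classical \cite{KW,HMT,Gu,MM}. That theory also applies to methods that first find a subspace and then threshold a projection of $X$ \cite{Oh,BBPP}, including the optional final step in \cite{Hastie}. It does not control the nonlinear weights $f(D_k^2)$ in \eqref{step}. Rates for a related reweighting method, with smoothing and under a null space property, were recently proved in \cite{KMS}.

\subsection{Proposed Algorithm}

When singular values repeat, signs are not the only ambiguity in the SVD. Take $X=2I_2$, $r=2$, $\lambda=\delta=1$ and $U_0=I$, and let $\Theta$ be the rotation by $\pi/6$. Then $U_k=\Theta^k$, $D_k=I$, $V_k=\Theta$ satisfies \eqref{step} and the sign rule. The stored factors rotate forever, and their product after each sweep is $\Theta$, whereas $Z_\opt=I$.

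The fitted matrices in this example are all equal to $I$, because \eqref{fit} retains $V_k$, as does the SVD representation of the iterates in \cite{Hastie}. To obtain convergent factors as well, Algorithm \ref{alg} accumulates the matrices $V_k$, in the manner of a Procrustes alignment. This adds one $r\times r$ product per step, and the factors need only be formed on output. They satisfy $A_kB_k^\top=Z_k$, and their cost in \eqref{rrss} is $\Phi(Z_k)$.

\begin{algorithm}[ht]
\caption{Aligned Rank-Restricted Soft SVD}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $X$, $r$, $\lambda>0$, $\delta>0$, and $U_0\in\R^{n\times r}$ with orthonormal columns
\State \textbf{Outputs:} Factors $A_k\in\R^{n\times r}$ and $B_k\in\R^{m\times r}$
\State Set $D_0=\sqrt\delta\,I$ and $R_0=I$
\For{$k=1,2,\dots$}
\State Compute any thin SVD $X_kU_{k-1}f(D_{k-1}^2)=U_kD_k^2V_k^\top$
\State $R_k\gets V_k^\top R_{k-1}$
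\State If $k$ is odd, $A_k\gets U_{k-1}V_kD_kR_k$ and $B_k\gets U_kD_kR_k$
\State If $k$ is even, $A_k\gets U_kD_kR_k$ and $B_k\gets U_{k-1}V_kD_kR_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Overview}

Section \ref{vectors} shows that $Z_k$ does not depend on the SVDs chosen. Our results on $Z_k$ therefore hold equally for the algorithms of \cite{Hastie} and \cite{PBA}. Section \ref{values} traps the singular values between two scalar recursions, which replaces the perturbation argument of \cite{PBA}.

These tools lead in Section \ref{rates} to our main result, Theorem \ref{main}, which gives the limit and the exact rate for every $X$ and every $U_0$. For a random start the limit is optimal. Apart from a tie $s_r=s_{r+1}>\lambda$, where convergence is still linear, the rate per step is
\begin{equation}\label{rho0}
\rho_0=\begin{cases}\max\{\lambda,s_{r+1}\}/s_r,& s_r>\lambda,\\[2pt]
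\max\{\lambda/s_q,\ s_{q+1}/\lambda\},& s_q>\lambda\ge s_{q+1},\ 0\le q<r,\end{cases}
\end{equation}
with $s_0=\infty$. If $s_{q+1}=\lambda$ in the second case, the error is $\lambda/k+O(k^{-2})$. The gaps between the leading singular values play no role in \eqref{rho0}. Theorem \ref{factors} then gives convergence of the factors.

Section \ref{cost} gives bounds that hold after finitely many steps. For example, suppose that $s_{r+1}\le\lambda$, $r=n^{o(1)}$ and $k/\log n\to\infty$. As $n\to\infty$, the worst case over $X$ from a random start is
\[
\Phi(Z_k)-\Phi_\opt=(1+o(1))\,\frac{r\lambda^2\log^2n}{8k^2},\qquad
\|Z_k-Z_\opt\|=(1+o(1))\,\frac{\lambda\log n}{2k}.
\]

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, $\dagger$ denotes the pseudoinverse, and $\preceq$ is the Loewner order. Singular values $\sigma_i(\cdot)$ are in decreasing order. A random start means that $U_0$ is uniformly distributed. We use that the square root preserves $\preceq$ and that inversion reverses it \cite[Chapter V]{Bhatia}. We also use that, for $M\succeq0$ and orthogonal projectors $\Pi,Q$,
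\begin{equation}\label{blocks}
\|\Pi MQ\|^2\le\|\Pi M\Pi\|\,\|QMQ\|,\qquad \|M\|\le\tr(\Pi M\Pi)+\|(I-\Pi)M(I-\Pi)\|.
\end{equation}
Both inequalities follow by writing $M=M^{1/2}M^{1/2}$.

\section{Convergence of the Singular Subspaces}\label{vectors}

We first remove the alternation between $X$ and $X^\top$. Let $H=(XX^\top)^{1/2}$ have orthonormal eigenvectors $u_i$, with $Hu_i=s_iu_i$, and let $T=H^\dagger X$. Then $X=HT$ and $TX^\top=H$, while $TT^\top$ and $T^\top T$ are the orthogonal projectors onto $\ran H$ and $\ran X^\top$. Put $\hat U_k=U_k$ for even $k$ and $\hat U_k=TU_k$ for odd $k$, and define
\[
P_k=\hat U_kD_k^2\hat U_k^\top,\qquad F_k=f(P_k),\qquad Y_k=F_{k-1}H,\qquad \cU_k=\ran(H^kU_0).
\]

\begin{lemma}\label{reduce}
We have $P_0=\delta U_0U_0^\top$, $\ran P_k=\cU_k$, and
\begin{equation}\label{rec}
P_k^2=Y_k^\top Y_k=Hf(P_{k-1})^2H\qquad(k\ge1).
\end{equation}
Moreover $Z_k=Y_kT$ for odd $k$ and $Z_k=Y_k^\top T$ for even $k$. In particular, $Z_k$ does not depend on the SVDs chosen, $\sigma_i(Z_k)=\sigma_i(P_k)$, and $\|Z_k-PT\|=\|Y_k-P\|$ for every symmetric $P$ with $\ran P\subseteq\ran H$.
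\end{lemma}

\begin{proof}
For odd $k$, \eqref{step} puts the columns of $U_kD_k$ in $\ran X^\top$, so $U_kD_k=T^\top\hat U_kD_k$. Thus for all $k$ we have $\hat U_k^\top\hat U_kD_k=D_k$ and $F_k=\hat U_kf(D_k^2)\hat U_k^\top$. For both parities, \eqref{step} gives
\begin{equation}\label{hatstep}
H\hat U_{k-1}f(D_{k-1}^2)=\hat U_kD_k^2V_k^\top .
\end{equation}
Multiplying this by its transpose gives \eqref{rec}, and hence $\ran P_k=H\ran P_{k-1}$. Substituting \eqref{step} in \eqref{fit} gives $Z_k=F_{k-1}X$ for odd $k$, and $Z_k=XU_{k-1}f(D_{k-1}^2)U_{k-1}^\top=HF_{k-1}T$ for even $k$. Finally, right multiplication by $T$ preserves the nonzero singular values of any matrix whose rows lie in $\ran H$.
\end{proof}

The ranges thus follow ordinary subspace iteration, as was seen in \cite{STT} for $\lambda=0$ and in \cite{PBA} for $\lambda>0$. To handle every start we use an echelon basis, a classical device in the geometric theory of that iteration \cite{PP}. Write $\Omega=[u_1\cdots u_r]^\top U_0$.

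\begin{lemma}\label{echelon}
There are orthonormal vectors $v_1,\dots,v_r$ with $Hv_i=t_iv_i$ and $t_1\ge\dots\ge t_r$, and a basis $\{v_i+w_i\}$ of $\cU_0$, such that each $w_i$ is orthogonal to $v_1,\dots,v_r$ and is a combination of eigenvectors with eigenvalues less than $t_i$. We have $t_i\le s_i$, with equality for all $i\le r$ if $\Omega$ is invertible.
\end{lemma}

\begin{proof}
For an eigenvalue $s$, let $\mathcal E_{\le s}$ and $\mathcal E_{<s}$ be the sums of the eigenspaces with eigenvalues at most $s$ and less than $s$. The projection of $\cU_0\cap\mathcal E_{\le s}$ into $\ker(H-sI)$ has kernel $\cU_0\cap\mathcal E_{<s}$, so the dimensions of its images sum to $r$ over all $s$. Choose an orthonormal basis of each image and lift it to $\cU_0\cap\mathcal E_{\le s}$. Working upward in $s$, subtract multiples of the lifts already built to make $w_i$ orthogonal to every $v_j$.

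The number of indices with $t_i\ge s$ is the dimension of the projection of $\cU_0$ onto $\mathcal E_{<s}^\perp$. This is at most $\min\{r,\dim\mathcal E_{<s}^\perp\}$, with equality if $\Omega$ is invertible.
\end{proof}

The $t_i$ are the singular values that the start is able to reach. Let $q$ be the number of them that exceed $\lambda$, and set $t_{r+1}=0$. Let $t_i'$ be the largest eigenvalue present in $w_i$, with $t_i'=0$ if $w_i=0$. Define
\begin{equation}\label{rho}
\Pi=\sum_{i\le q}v_iv_i^\top,\qquad\gamma=\max_{i\le q}\frac{t_i'}{t_i},\qquad
\rho_+=\max\Big\{\gamma,\frac{\lambda}{t_q}\Big\},\qquad
\rho=\max\Big\{\rho_+,\frac{t_{q+1}}\lambda\Big\},
\end{equation}
with $\gamma=\rho_+=0$ if $q=0$. Then $\rho_+<1$, and $\rho\le1$ with equality exactly when $t_{q+1}=\lambda$. None of these quantities depends on $\delta$. In this section and Section \ref{rates}, $c>0$ and the constants in $O(\cdot)$ may depend on $X,U_0,\lambda,\delta$, but not on $k$.

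\begin{lemma}\label{subspace}
For $k\ge1$, let $Q_k$ be the orthogonal projector onto the span of the vectors $H^k(v_i+w_i)$ with $i>q$. Its range lies in $\mathcal E_{\le t_{q+1}}$, so $\Pi Q_k=0$. The orthogonal projector onto $\cU_k$ is $\Pi+Q_k+O(\gamma^k)$. If $q\ge1$, then $\max_{i\le q}\dist(v_i,\cU_k)\ge c\gamma^k$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{echelon}. For $t_i>0$ put $w_{i,k}=t_i^{-k}H^kw_i$. Its norm lies between two positive multiples of $(t_i'/t_i)^k$. The space $\cU_k$ is spanned by $\ran Q_k$ and the vectors $v_i+w_{i,k}$ with $i\le q$. It therefore has a basis within $O(\gamma^k)$ of an orthonormal basis of $\ran(\Pi+Q_k)$, which proves the second assertion. For the third, the linear maps
\[
x\mapsto x-\sum_{t_j>0}(v_j^\top x)(v_j+w_{j,k})
\]
are uniformly bounded, vanish on $\cU_k$, and send $v_i$ to $-w_{i,k}$.
\end{proof}

\section{Convergence of the Singular Values}\label{values}

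In one dimension \eqref{rec} is the recursion $\phi_0=\delta$, $\phi_k(s)=sf(\phi_{k-1}(s))$, which was studied in \cite{PBA}. It is linear in $1/\phi_k$. Its solution, and a companion function, are
\[
\phi_k(s)=\Big(\sum_{j=1}^k\frac{\lambda^{j-1}}{s^j}+\frac{\lambda^k}{\delta s^k}\Big)^{-1},\qquad
\omega_k(s)=\Big(\sum_{j=0}^k\frac{\lambda^j}{s^j}\Big)^{-1}.
\]
Both are nondecreasing in $s$. Values at $s=0$ are taken by continuity.

\begin{lemma}\label{scalar}
Let $\beta=1+\lambda/\delta$. For $s\ge0$ and $k\ge1$,
\begin{gather}
(\beta^{-1/k}s-\lambda)^+\le\phi_k(s)\le s\,\omega_{k-1}(s),\qquad
0\le s\,\omega_{k-1}(s)-(s-\lambda)^+\le\lambda/k,\label{sc1}\\
0\le\omega_{k-1}(s)-(1-\lambda/s)^+\le\min\{s/\lambda,\lambda/s\}^{k-1}.\label{sc2}
\end{gather}
\end{lemma}

\begin{proof}
If $s'=\beta^{-1/k}s$ exceeds $\lambda$, then
\[
\frac1{s'-\lambda}=\sum_{j\ge1}\frac{\lambda^{j-1}}{(s')^j}\ge\sum_{j=1}^{k-1}\frac{\lambda^{j-1}}{s^j}+\beta\frac{\lambda^{k-1}}{s^k}=\frac1{\phi_k(s)}.
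\]
Dropping the term containing $\delta$ gives $\phi_k\le s\omega_{k-1}$. If $s\le\lambda$, the sum defining $\omega_{k-1}$ is at least $k$ and at least $(\lambda/s)^{k-1}$. If $\theta=\lambda/s<1$, then $\omega_{k-1}(s)-(1-\theta)=\theta^k/\sum_{j<k}\theta^j\le\min\{\theta^k,\theta/k\}$. These estimates give the remaining claims.
\end{proof}

The matrix $P_k$ need not commute with $H$, so the scalar recursion does not apply directly. However, \eqref{rec} reads $P_k^2=Hh(P_{k-1}^2)H$, where
\[
h(a)=\frac{a}{(\sqrt a+\lambda)^2},\qquad h'(a)=\frac{\lambda}{(\sqrt a+\lambda)^3},
\]
and $h$ is operator monotone. We prove this by the standard method of integral representations \cite[Chapter V]{Bhatia}, in a quantitative form that will also give a lower bound on the error.

\begin{lemma}\label{monotone}
Fix $g>0$ and let $\ell(a)=h'(g)^{-1/2}\,(h(a)-h(g))/(a-g)$, extended continuously to $a=g$. Then $0<\ell(a)\le h'(a)^{1/2}$ for $a\ge0$, with equality at $a=g$. If $0\preceq\tilde G\preceq G$, then
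\[
h(G)-h(\tilde G)\succeq\ell(G)(G-\tilde G)\ell(G)\succeq0.
\]
\end{lemma}

\begin{proof}
Differentiate the identity $\int_0^\infty\frac{x^2\,dx}{(x^2+a)(x^2+\lambda^2)}=\frac{\pi}{2(\sqrt a+\lambda)}$ in $\lambda$ and substitute $b=x^2$. This gives
\[
h(a)=\int_0^\infty\frac a{a+b}\,d\nu(b),\qquad d\nu(b)=\frac{2\lambda\sqrt b}{\pi(b+\lambda^2)^2}\,db .
\]
Hence $h'(a)=\int b(a+b)^{-2}d\nu$ and $\ell(a)=h'(g)^{-1/2}\int b(a+b)^{-1}(g+b)^{-1}d\nu$. The scalar claim follows by Cauchy--Schwarz.

Let $E=G-\tilde G$ and $M_b=(G+bI)^{-1}$. Then
\[
(\tilde G+bI)^{-1}-M_b=M_bEM_b+M_bE(\tilde G+bI)^{-1}EM_b\succeq M_bEM_b .
\]
For any vector $y$, Cauchy--Schwarz and the triangle inequality now give
\[
y^\top\big(h(G)-h(\tilde G)\big)y\ge\int b\,\|E^{1/2}M_by\|^2d\nu
\ge\frac1{h'(g)}\Big(\int\frac{b\,\|E^{1/2}M_by\|}{g+b}\,d\nu\Big)^2\ge\|E^{1/2}\ell(G)y\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{upper}
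For all $k\ge0$ we have $P_k\preceq\phi_k(H)$ and $\Delta_k\equiv\omega_k(H)-F_k\succeq0$.
\end{lemma}

\begin{proof}
Starting from $P_0^2\preceq\delta^2I$, Lemma \ref{monotone} gives inductively $P_k^2\preceq Hh(\phi_{k-1}(H)^2)H=\phi_k(H)^2$. Take square roots. Then apply the order-preserving function $f(t)=1-\lambda/(t+\lambda)$, and use $f(\phi_k(s))=\phi_{k+1}(s)/s\le\omega_k(s)$.
\end{proof}

When $r<n$ the matrix $P_0$ is singular, so comparison with a multiple of $I$ gives nothing from below. We instead follow single vectors through the iteration.

\begin{lemma}\label{lower}
For $x\in\cU_0$ put $a_j=\|H^jx\|$ and $N_k=\sum_{j=0}^{k-1}\lambda^{k-1-j}a_j+\lambda^ka_0/\delta$. For $k\ge1$ and $y\in\R^n$,
\begin{equation}\label{diag}
(y^\top H^{k-1}x)^2\le a_{k-1}N_k\;y^\top F_{k-1}y .
\end{equation}
If $\sigma>0$ and $a_k\ge\sigma N_k$ for all $x$ in an $i$-dimensional subspace of $\cU_0$, then $\sigma_i(Z_k)\ge\sigma$.
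\end{lemma}

\begin{proof}
Let $x_j=H^jx\in\cU_j$. We have $x_{j+1}=HF_jF_j^\dagger x_j$, and $\|P_{j+1}^\dagger HF_j\|\le1$ by \eqref{rec}. Since $F_j^\dagger=I+\lambda P_j^\dagger$ on $\cU_j$,
\[
\|P_{j+1}^\dagger x_{j+1}\|\le\|F_j^\dagger x_j\|\le a_j+\lambda\|P_j^\dagger x_j\| .
\]
By induction $\|P_k^\dagger x_k\|\le\|F_{k-1}^\dagger x_{k-1}\|\le N_k$. Cauchy--Schwarz gives $(y^\top x_{k-1})^2\le(y^\top F_{k-1}y)(x_{k-1}^\top F_{k-1}^\dagger x_{k-1})$, which proves \eqref{diag}. Under the last hypothesis, the vectors $x_k$ form an $i$-dimensional subspace of $\ran P_k$ on which $\|P_k^\dagger x_k\|\le\|x_k\|/\sigma$. The min-max principle on $\ran P_k$ completes the proof.
\end{proof}

\subsection{Explicit Bounds on the Singular Values}

Suppose that $\Omega$ is invertible. Fix any $\kappa\ge\|\Omega^{-1}\|$, and put
\begin{equation}\label{constants}
\tau=\kappa(1+\lambda/\delta),\qquad\mu=\max\{\lambda,s_{r+1}\},\qquad\psi_k(z)=z^{-k}\big(1+k(z-1)\big)^2 .
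\end{equation}
Each $y$ in the span of $u_1,\dots,u_r$ has a unique \emph{lift} $x=y+w\in\cU_0$ with $w$ orthogonal to that span. The lift is linear in $y$, and $\|x\|\le\kappa\|y\|$.

\begin{theorem}\label{sandwich}
For $k\ge1$ and $i\le r$,
\begin{equation}\label{sv1}
(\tau^{-1/k}s_i-\lambda)^+\le\phi_k(\kappa^{-1/k}s_i)\le\sigma_i(Z_k)\le\phi_k(s_i)\le d_i+\lambda/k .
\end{equation}
If $s_i>\mu$, then also
\begin{equation}\label{sv2}
d_i-\sigma_i(Z_k)\le\frac{\tau\mu}{k}\,\psi_k(s_i/\mu).
\end{equation}
\end{theorem}

\begin{proof}
All inequalities in \eqref{sv1} except the second follow from Lemmas \ref{scalar} and \ref{upper}. For the second, assume $s=s_i>0$, and let $x=y+w$ be the lift of a unit vector $y$ in the span of $u_1,\dots,u_i$. Then $a_k\ge s^k\ge\hat s^ka_0$, where $\hat s=\kappa^{-1/k}s$. As in the gap-free analysis of the power scheme \cite{HMT}, we interpolate. The sequence $a_j$ is log-convex by Cauchy--Schwarz, so $a_j\le a_0^{1-j/k}a_k^{j/k}\le\hat s^{j-k}a_k$ for $j\le k$. Thus $N_k\le a_k/\phi_k(\hat s)$, and Lemma \ref{lower} applies.

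For \eqref{sv2}, write $d=s-\lambda$, $z=s/\mu$, $\xi=k(z-1)$, $\theta=\lambda/\mu$ and $\Gamma=\sum_{j<k}\theta^j$. The sequence $b_j=\mu^{-j}\|H^jw\|$ is nonincreasing and log-convex, hence convex, and $b_0\le\kappa$. Therefore
\[
\epsilon_j=(z-1)b_j+(b_j-b_{j+1})
\]
is nonnegative and nonincreasing, and $\sum_{j<k}\epsilon_j\le\kappa(1+\xi)$. Since $s\|H^jy\|\le\|H^{j+1}y\|$, the triangle inequality in $\R^2$ gives
\[
sa_j\le\big\|\big(\|H^{j+1}y\|,\ \mu^{j+1}(b_{j+1}+\epsilon_j)\big)\big\|\le a_{j+1}+\mu^{j+1}\epsilon_j .
\]
Multiply by $\lambda^{k-1-j}$ and sum over $j<k$. The weights $\theta^{k-1-j}$ are nondecreasing in $j$, so Chebyshev's sum inequality gives
\[
d\sum_{j<k}\lambda^{k-1-j}a_j\le a_k+\mu^k\sum_{j<k}\theta^{k-1-j}\epsilon_j\le a_k+\mu^k\,\frac{\Gamma\kappa(1+\xi)}k .
\]
Now $d\Gamma=\mu\big((z-1)+(1-\theta)\big)\Gamma\le\mu(1+\xi)$. Also $\theta^{k-1}\le(\Gamma/k)^2$ by the AM--GM inequality, so $d^2\lambda^{k-1}\le\mu^{k+1}(1+\xi)^2/k^2$. Combining these estimates,
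\[
d^2N_k\le d\,a_k+\tau\mu^{k+1}(1+\xi)^2/k\le(d+\varepsilon)a_k,\qquad\text{where }\varepsilon=\tau\mu\psi_k(z)/k .
\]
Lemma \ref{lower} gives $\sigma_i(Z_k)\ge d^2/(d+\varepsilon)\ge d-\varepsilon$.
\end{proof}

\section{Convergence of the Fitted Matrices and the Factors}\label{rates}

We return to an arbitrary start and the notation \eqref{rho}. The three terms in $\rho$ have different sources. The term $\gamma$ comes from the motion of the subspace, $\lambda/t_q$ from the weakest component that survives thresholding, and $t_{q+1}/\lambda$ from the strongest component that is removed.

\begin{theorem}\label{main}
For every $X$, $\lambda>0$, $U_0$ and $\delta>0$, and every choice of SVDs in \eqref{step}, the matrices $Z_k$ converge to $Z_*=(H-\lambda I)\Pi T$.
\begin{enumerate}
\item[(a)] If $\rho<1$, then $\|Z_k-Z_*\|=O(\rho^k)$. Given $X,\lambda,U_0$, for all $\delta>0$ with at most one exception we also have $\|Z_k-Z_*\|\ge c\rho^k$ for all large $k$. There is no exception if $\rho=\max\{\gamma,t_{q+1}/\lambda\}$.
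\item[(b)] If $\rho=1$, then $\|Z_k-Z_*\|=\lambda/k+O(k^{-2})$.
\item[(c)] The limiting cost is $\Phi(Z_*)=\frac12\|X\|_F^2-\frac12\sum_{i\le q}(t_i-\lambda)^2$. It equals $\Phi_\opt$ if and only if $(t_i-\lambda)^+=d_i$ for all $i\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $P_*=(H-\lambda I)\Pi$ and $F_*=f(P_*)=\sum_{i\le q}(1-\lambda/t_i)v_iv_i^\top$. Then $P_*=F_*H$, and Lemma \ref{reduce} gives $\|Z_k-Z_*\|=\|Y_k-P_*\|=\|(F_{k-1}-F_*)H\|$. Part (c) follows from $\Phi(Z_*)=\frac12\|H-P_*\|_F^2+\lambda\tr P_*$ and $t_i\le s_i$.

\emph{The upper bound.} For $i\le q$, apply Lemma \ref{lower} to $x=v_i+w_i$. Since $H^jw_i\perp v_i$, we have $a_j=t_i^j(1+O(\rho_+^{2j}))$. Therefore
\[
t_i^{-k}N_k\le\frac1{t_i-\lambda}+O\Big(\sum_{j<k}\rho_+^{k-j}\rho_+^{2j}\Big)=\frac1{t_i-\lambda}+O(\rho_+^k),
\]
and \eqref{diag} gives $v_i^\top F_kv_i\ge1-\lambda/t_i-O(\rho_+^k)$. By \eqref{sc2}, $\Pi\omega_k(H)=F_*+O(\rho_+^k)$. The matrix $\Pi\Delta_k\Pi$ is thus positive semidefinite with trace $O(\rho_+^k)$, so $\Pi F_k\Pi=F_*+O(\rho_+^k)$.

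Next, $Q_kF_kQ_k$ and $Q_k\Delta_kQ_k$ are positive semidefinite with sum $Q_k\omega_k(H)Q_k$. Each therefore has norm at most $\omega_k(t_{q+1})\le\rho^k$. Since $\Pi\omega_k(H)Q_k=0$, \eqref{blocks} gives $\Pi F_kQ_k=-\Pi\Delta_kQ_k=O((\rho_+\rho)^{k/2})$. As $\ran F_k=\cU_k$, Lemma \ref{subspace} now yields
\begin{equation}\label{expansion}
F_k=F_*+Q_kF_kQ_k+O\big((\rho_+\rho)^{k/2}\big).
\end{equation}
Because $\|Q_kH\|\le t_{q+1}$, it follows that
\[
\|Z_{k+1}-Z_*\|\le t_{q+1}\,\omega_k(t_{q+1})+O\big((\rho_+\rho)^{k/2}\big).
\]
This proves the upper bounds in (a) and (b), since $\omega_k(\lambda)=1/(k+1)$ and $\rho_+<1$.

\emph{The lower bound from $\gamma$.} The range of $Y_k$ lies in $\cU_{k-1}$. Hence $\|Y_k-P_*\|\ge(t_i-\lambda)\dist(v_i,\cU_{k-1})$ for $i\le q$, and Lemma \ref{subspace} gives $\|Z_k-Z_*\|\ge c\gamma^k$ for $k\ge2$.

\emph{The lower bound from $t_{q+1}$.} Suppose $t=t_{q+1}>0$, and apply \eqref{diag} with $y=v_{q+1}$ and $x=v_{q+1}+w_{q+1}$. Since $P_*y=0$,
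\[
\|Z_k-Z_*\|\ge t\,y^\top F_{k-1}y\ge\frac{t^{2k-1}}{a_{k-1}N_k}.
\]
Here $a_j/t^j\to1$ geometrically. If $t<\lambda$, then $N_k=O(\lambda^k)$ and the right side is at least $c(t/\lambda)^k$. If $t=\lambda$, then $N_k=\lambda^{k-1}(k+O(1))$ and the right side is $\lambda/k+O(k^{-2})$. This completes (b).

\emph{The lower bound from $t_q$.} It remains to treat the case $\rho=\lambda/t_q<1$. Write $t=t_q$, $v=v_q$ and $g=(t-\lambda)^2$, and take $\ell$ from Lemma \ref{monotone}. Then $t^2h(g)=g$, $t^2h'(g)=\rho$ and $t\ell(g)=\sqrt\rho$. By the upper bound, $P_k^2=Y_k^\top Y_k=P_*^2+O(\rho^k)$, so $(P_k^2-gI)v=O(\rho^k)$. The functions $h$ and $\ell$ are bounded on $[0,\infty)$ and smooth near $g$. Hence, uniformly for $a\ge0$,
\[
h(a)=h(g)+h'(g)(a-g)+O((a-g)^2),\qquad\ell(a)=\ell(g)+O(|a-g|).
\]
Let $e_k=v^\top P_k^2v-g$ and $J_k=H\ell(P_k^2)$. The spectral theorem and \eqref{rec} give
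\begin{equation}\label{linearized}
e_{k+1}=\rho e_k+O(\rho^{2k}),\qquad v^\top J_k=\sqrt\rho\,v^\top+O(\rho^k).
\end{equation}
The first relation shows that $\alpha(\delta)=\lim_k\rho^{-k}e_k$ exists. Since $|e_k|=O(\|Z_k-Z_*\|)$, the lower bound holds whenever $\alpha(\delta)\ne0$. We finish by showing that $\alpha$ is strictly increasing.

Let $\tilde P_k$ be the iterates with the same $U_0$ and a scale $\tilde\delta<\delta$, and let $E_k=P_k^2-\tilde P_k^2$. Then $E_0=(\delta^2-\tilde\delta^2)U_0U_0^\top$, and inductively $E_{k+1}\succeq J_kE_kJ_k^\top\succeq0$ by Lemma \ref{monotone}. So for every solution of $y_{k+1}=J_ky_k$ with $0\ne y_0\in\cU_0$,
\begin{equation}\label{rankone}
E_k\succeq(\delta^2-\tilde\delta^2)\,y_ky_k^\top/\|y_0\|^2 .
\end{equation}

We claim that $J_k$ has norm at most $1$ on $\cU_k$ for large $k$. Indeed, $J_k\to J=H\ell(P_*^2)$. For $i\le q$, $v_i$ is an eigenvector of $J$ whose eigenvalue is positive and at most $t_ih'((t_i-\lambda)^2)^{1/2}=(\lambda/t_i)^{1/2}\le\sqrt\rho$. On $\ran Q_k$ we have $J=\ell(0)H$, which has norm at most $t_{q+1}/\lambda\le\rho$ there and image orthogonal to $\ran\Pi$. Thus $\|J(\Pi+Q_k)\|\le\sqrt\rho<1$, and the claim follows from Lemma \ref{subspace}.

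Since $\ell>0$, $J_k$ maps $\cU_k$ onto $\cU_{k+1}$. For a large $K$ we may therefore choose $y_0$ so that $y_K$ is the projection of $v$ onto $\cU_K$. Then $\|y_k\|\le1$ for $k\ge K$. Summing the second relation in \eqref{linearized} gives
\[
\rho^{-(k-K)/2}\,v^\top y_k=v^\top y_K+O(\rho^K)\qquad(k\ge K),
\]
with a constant independent of $k$ and $K$. As $v^\top y_K\to1$, we can fix $K$ so that the right side is at least $1/2$. By \eqref{rankone}, $\rho^{-k}v^\top E_kv$ is then bounded below by a positive constant for $k\ge K$. Hence $\alpha(\delta)>\alpha(\tilde\delta)$.
\end{proof}

The exception in (a) cannot be removed: if $X=sI$ with $s>\lambda$ and $\delta=s-\lambda$, then $Z_k=Z_*$ for all $k$. For a random start the rate can be read from the spectrum.

\begin{corollary}\label{random}
If $\Omega$ is invertible, which holds almost surely for a random start, then $Z_*$ is optimal. Almost surely $\rho$ equals the value $\rho_0$ in \eqref{rho0}, except when $s_r=s_{r+1}>\lambda$, in which case $\rho<1$.
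\end{corollary}

\begin{proof}
A random start has the form $U_0=G(G^\top G)^{-1/2}$, with $G$ an $n\times r$ standard Gaussian matrix. In the basis $u_i$, split $G$ into its first $r$ rows $G_1$ and the rest $G_2$. Then $\Omega=G_1(G^\top G)^{-1/2}$ is almost surely invertible. Invertibility gives $t_i=s_i$ for $i\le r$, and hence optimality.

If $q<r$, then $v_1,\dots,v_q$ span all eigenspaces with eigenvalue above $\lambda$. So $t_i'\le\lambda$, and $\gamma\le\lambda/s_q$. If $q=r$, then $\rho=\rho_+<1$. If in addition $s_r>s_{r+1}$, we may take $v_i=u_i$, and the $w_i$ are given by the columns of $G_2G_1^{-1}$. All entries of this matrix are almost surely nonzero, so $\gamma=s_{r+1}/s_r$.
\end{proof}

We next turn to the factors. Part (b) below also shows when the convergence of signs assumed in \cite[Theorem 4.2]{PBA} follows from the sign rule.

\begin{theorem}\label{factors}
Let $X$, $\lambda>0$, $U_0$ and $\delta>0$ be arbitrary.
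\begin{enumerate}
\item[(a)] For every choice of SVDs, the factors of Algorithm \ref{alg} converge to limits with $A_*B_*^\top=Z_*$.
\item[(b)] If $t_1,\dots,t_q$ are distinct and $V_k^\top\vec1\ge0$ for all $k$, then $U_{2j}D_{2j}$ and $U_{2j-1}D_{2j-1}$ converge to limits $A$ and $B$ with $AB^\top=Z_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{main}, both $Y_k$ and $P_k$ tend to $P_*$. Put $C_k=\hat U_kD_k^2R_k=P_k\hat U_kR_k$. By \eqref{hatstep} and the definition of $R_{k+1}$,
\[
C_{k+1}-C_k=(HF_k-P_k)\hat U_kR_k .
\]
Equation \eqref{expansion} gives $\Pi(F_k-F_*)=O(\rho_+^{k/2})$, even when $\rho=1$. The resolvent identity
\[
\lambda(P_k-P_*)=(P_*+\lambda I)(F_k-F_*)(P_k+\lambda I)
\]
gives the same bound for $\Pi(P_k-P_*)$. Since $HF_*=P_*$, the increments of $\Pi C_k$ are summable. Also $\|(I-\Pi)C_k\|\le\|(I-\Pi)P_k\|\to0$. Thus $C_k$ converges, and $C_k'=Y_k\hat U_kR_k=\hat U_{k-1}V_kD_k^2R_k$ has the same limit.

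Let $\mathcal R$ be the continuous map that replaces the singular values of a matrix by their square roots. Then $(A_k,B_k)$ equals $(\mathcal R(C_k),\mathcal R(T^\top C_k'))$ for even $k$ and $(\mathcal R(C_k'),\mathcal R(T^\top C_k))$ for odd $k$. So the factors converge, and $A_kB_k^\top=Z_k\to Z_*$.

(b) For $i\le q$, the $i$th eigenvalue of $P_*$ is simple. Hence the $i$th column of $\hat U_k$ is $\epsilon_{k,i}v_i+o(1)$ with $\epsilon_{k,i}=\pm1$. By \eqref{hatstep}, $D_k^2V_k^\top=\hat U_k^\top H\hat U_{k-1}f(D_{k-1}^2)$, so $(V_k)_{ii}=\epsilon_{k,i}\epsilon_{k-1,i}+o(1)$. The other entries of this unit column of $V_k$ are therefore $o(1)$, and the sign rule forces $\epsilon_{k,i}=\epsilon_{k-1,i}$ for large $k$. The remaining columns of $\hat U_kD_k$ tend to zero. Thus $\hat U_kD_k$ tends to a limit $A$ with $AA^\top=P_*$, and $B=T^\top A$.
\end{proof}

\section{Finite-Step Bounds on the Error and the Cost Functional}\label{cost}

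We now assume that $\Omega$ is invertible, use the notation \eqref{constants}, and make the constants explicit. We need one consequence of Lemma \ref{lower}. Let $s_i>\mu$ and $z=s_i/\mu$. The lift of $u_i$ has $a_0\le\kappa$ and $a_j\le s_i^j+\kappa\mu^j$, so $N_k\le s_i^k/d_i+k\tau\mu^{k-1}$. Since $(1+a)^{-1}(1+b)^{-1}\ge1-a-b$ for $a,b\ge0$, \eqref{diag} gives
\begin{equation}\label{diag2}
u_i^\top F_{k-1}u_i\ge\frac{d_i}{s_i}\Big(1-\tau z^{-k}\big(z+kd_i/\mu\big)\Big).
\end{equation}

Our first bound shows that gaps between the leading singular values are not hidden in the constants either.

\begin{theorem}\label{linear}
If $\rho_0<1$, then $\|Z_k-Z_\opt\|\le r\tau s_1(k+4)\rho_0^{k-1}$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Here $\Pi=\sum_{i\le q}u_iu_i^\top$ and $Z_*=Z_\opt$. Put $\varepsilon=\rho_0^{k-1}$. It suffices to show $\|F_{k-1}-F_*\|\le r\tau(k+4)\varepsilon$. For $i\le q$ we have $1/z\le\rho_0$ and $d_i/\mu\le z$. So \eqref{diag2} and \eqref{sc2} give $\tr(\Pi\Delta_{k-1}\Pi)\le r\tau(k+2)\varepsilon$.

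If $q<r$, then $\|\omega_{k-1}(H)-F_*\|\le\varepsilon$ and $\|(I-\Pi)\Delta_{k-1}(I-\Pi)\|\le\varepsilon$, and \eqref{blocks} completes the proof. If $q=r$, then
\[
\Pi F_{k-1}\Pi-F_*=(\Pi\omega_{k-1}(H)-F_*)-\Pi\Delta_{k-1}\Pi
\]
is a difference of positive semidefinite matrices, so its norm is at most $r\tau(k+2)\varepsilon$. By considering lifts, every $x\in\cU_{k-1}$ satisfies $\|(I-\Pi)x\|\le\kappa\varepsilon\|x\|$. As $\|F_{k-1}\|\le1$, this gives $\|F_{k-1}-\Pi F_{k-1}\Pi\|\le2\kappa\varepsilon$.
\end{proof}

A linear rate says little when $\rho_0$ is close to $1$. To bound the cost in that regime, we first control it by the singular values alone. The monotonicity in the next lemma is from \cite{Hastie}.

\begin{lemma}\label{telescope}
For $k\ge2$ we have $\Phi(Z_k)\le\Phi(Z_{k-1})$ and
\[
\Phi(Z_k)\le\frac12\|X\|_F^2-\frac12\|Z_k\|_F^2+\lambda\big(\|Z_{k-1}\|_*-\|Z_k\|_*\big).
\]
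\end{lemma}

\begin{proof}
By symmetry let $k$ be odd. Then $Z_k=AB^\top$, where $A=U_{k-1}D_{k-1}$ and $B$ minimizes \eqref{rrss} for this $A$. The competitor $U_{k-2}V_{k-1}D_{k-1}$ has cost $\Phi(Z_{k-1})$, which proves monotonicity. The normal equation $(X-Z_k)^\top A=\lambda B$ gives $\langle X-Z_k,Z_k\rangle=\lambda\|B\|_F^2$. Therefore
\[
\Phi(Z_k)=\frac12\|X\|_F^2-\frac12\|Z_k\|_F^2-\lambda\|B\|_F^2+\lambda\|Z_k\|_* .
\]
Now use $\|B\|_F^2\ge2\|Z_k\|_*-\|A\|_F^2$ and $\|A\|_F^2=\|Z_{k-1}\|_*$.
\end{proof}

\begin{theorem}\label{gapfree}
Let $L=\log(r\tau)+2\log(1+\log(r\tau))+5$ and $\eta_k=\mu(e^{L/k}-1)$. For $k\ge L$ we have $\mu L/k\le\eta_k\le2\mu L/k$, and the following hold.
\begin{enumerate}
\item[(a)] $-\lambda/k\le d_i-\sigma_i(Z_k)\le\eta_k$ for all $i\le r$.
\item[(b)] For every integer $j$ with $L\le j<k$,
\[
\Phi(Z_k)-\Phi_\opt\le r\eta_j\Big(\mu-\lambda+\frac{\eta_j}2+\frac{2\lambda}{k-j}\Big).
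\]
\item[(c)] If $s_{r+1}\le\lambda$, then $\|Z_k-Z_\opt\|\le\eta_k+4\lambda/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on $\eta_k$ follow from $x\le e^x-1\le2x$ on $[0,1]$. Put $\bar z=e^{L/k}$ and $\bar s=\mu\bar z=\mu+\eta_k$. Since $1+2L\le11+6\log(r\tau)\le e^{5/2}(1+\log(r\tau))$, we have
\[
r\tau\psi_k(\bar z)\le r\tau e^{-L}(1+2L)^2\le1 .
\]
For $b\in[0,1]$, the logarithmic derivative of $(z-b)\psi_k(z)$ is at most $3/(z-1)-k/z$. This is negative for $z\ge\bar z$, because $k(1-1/\bar z)\ge(1-1/e)L>3$. Hence
\begin{equation}\label{psi}
r\tau(z-b)\psi_k(z)\le\bar z-b\quad\text{and}\quad r\tau\psi_k(z)\le1\qquad(z\ge\bar z,\ 0\le b\le1).
\end{equation}

(a) The left inequality is in \eqref{sv1}. We prove the right one together with
\begin{equation}\label{squares}
\tfrac12\big(d_i^2-\sigma_i(Z_k)^2\big)\le\eta_k(\mu-\lambda+\eta_k/2).
\end{equation}
If $s_i<\bar s$, then \eqref{sv1} gives $\sigma_i(Z_k)\ge(s_i/\bar z-\lambda)^+$. For $p=1,2$, the function $((s-\lambda)^+)^p-((s/\bar z-\lambda)^+)^p$ is nondecreasing in $s$, and its values at $\bar s$ give the two claims. If $s_i\ge\bar s$, then \eqref{sv2} and \eqref{psi} with $b=\lambda/\mu$ give $d_i-\sigma_i(Z_k)\le\mu/k$ and
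\[
\tfrac12\big(d_i^2-\sigma_i(Z_k)^2\big)\le d_i\big(d_i-\sigma_i(Z_k)\big)\le(\mu-\lambda+\eta_k)\mu/k .
\]
Both claims follow, since $\mu/k\le\eta_k/5$.

(b) Average the second inequality of Lemma \ref{telescope} over the steps $j+1,\dots,k$. Monotonicity and \eqref{squares} give
\[
\Phi(Z_k)-\Phi_\opt\le r\eta_j(\mu-\lambda+\eta_j/2)+\frac{\lambda}{k-j}\big(\|Z_j\|_*-\|Z_k\|_*\big).
\]
By (a), the last difference is at most $r(\lambda/j+\eta_k)\le2r\eta_j$.

(c) Now $\mu=\lambda$ and $Z_\opt=(H-\lambda I)^+T$. Write $\Delta=\Delta_{k-1}$, so that $Y_k=H\omega_{k-1}(H)-\Delta H$. By \eqref{sc1} it suffices to prove $\|\Delta H\|\le\eta_k+3\lambda/k$.

Let $s_i\ge\bar s$, $z=s_i/\lambda$ and $\xi=k(z-1)=kd_i/\lambda$. Then $s_i\omega_{k-1}(s_i)=d_i/(1-z^{-k})\le d_i(1+2z^{-k})$. Since $z\le1+\xi$, \eqref{diag2} gives
\[
s_i\,u_i^\top\Delta u_i\le d_i\tau z^{-k}(3+2\xi)\le\frac{2\tau\lambda}k\,\psi_k(z).
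\]
There are at most $r$ such indices. On the span of the other $u_i$ we use $0\preceq\Delta\preceq\omega_{k-1}(H)$ and $\bar s\,\omega_{k-1}(\bar s)\le\eta_k+\lambda/k$. By \eqref{blocks}, and \eqref{psi} with $b=0$,
\[
\|\Delta\|\le(\eta_k+3\lambda/k)/\bar s,\qquad\|H\Delta H\|\le(\eta_k+3\lambda/k)\,\bar s .
\]
Finally, $\|\Delta H\|^2\le\|\Delta\|\,\|H\Delta H\|$.
\end{proof}

These bounds involve neither a gap nor $s_1$. For $k\ge2L+2$, the choice $j=\lfloor k/2\rfloor$ bounds the excess cost by an absolute constant times
\[
r\mu(\mu-\lambda)L/k+r\mu^2L^2/k^2 .
\]
The first term vanishes when the rank restriction is inactive, that is, when $s_{r+1}\le\lambda$. The last theorem shows that (b) and (c) are asymptotically sharp, including their constants. Its example has two distinct singular values, as is usual in lower bounds for the power method; compare \cite{KW}.

\begin{theorem}\label{sharp}
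Fix $\lambda,\delta>0$ and use a random start. Let $n\to\infty$ with $\log r=o(\log n)$, $k\ge\log n$ and $\mu\ge\lambda$, and put $\eta=\mu(n^{1/(2k)}-1)$. For each $X$ with $\max\{\lambda,s_{r+1}\}=\mu$, with probability $1-o(1)$,
\[
\Phi(Z_k)-\Phi_\opt\le(1+o(1))\,r\eta\Big(\mu-\lambda+\frac\eta2\Big),
\]
and $\|Z_k-Z_\opt\|\le(1+o(1))\eta$ if $\mu=\lambda$. The $o(1)$ terms are uniform in $X$. There are $n\times n$ matrices $X$, depending on $k$, for which these bounds hold with equality with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Let $p=1/\log n$, and let $G,G_1$ be as in the proof of Corollary \ref{random}. Then $\|\Omega^{-1}\|\le\|G\|_F\|G_1^{-1}\|_F$. By Markov's inequality, $\|G\|_F^2\le nr/p$ with probability at least $1-p$. The reciprocal of the norm of a row of $G_1^{-1}$ is the distance from a column of $G_1$ to the span of the others, which is distributed as $|N(0,1)|$. A union bound gives $\|G_1^{-1}\|_F\le r^{3/2}/p$ with probability at least $1-p$.

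On these events we may take $\kappa=r^2\sqrt n\,p^{-3/2}$, so that $L=(\frac12+o(1))\log n$. Apply Theorem \ref{gapfree} with $j=k-\lceil k/\sqrt L\rceil$, which is at least $L$ for large $n$. Both $\eta_j$ and $\eta_k$ are $(1+o(1))\eta$, and $\lambda/k\le\lambda/(k-j)\le\lambda\sqrt L/k=o(\eta)$. This proves the upper bounds.

For the lower bounds, let $X=H=\operatorname{diag}(aI_r,\mu I_{n-r})$, where $(a/\mu)^k=\sqrt n/(r\log n)$. Then $a-\mu=(1+o(1))\eta$. Since $\mathbb E\|\Omega\|_F^2=r^2/n$, we have $\|\Omega\|^2\le r^2/(np)$ with probability at least $1-p$. On this event, for $x\in\cU_0$ and $j\le k$, the first $r$ coordinates of $H^jx$ have norm at most
\[
a^j\|\Omega\|\,\|x\|\le\sqrt p\,\mu^j\|x\|\le\sqrt p\,\|H^jx\| .
\]
The singular vectors $y,y'$ for each nonzero singular value of $Y_k$ lie in $\cU_{k-1}$ and $\cU_k$. They therefore satisfy $y^\top Xy'\le\mu+p(a-\mu)$. Expanding $\Phi(Z_k)$ and minimizing over its $r$ singular values gives
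\[
\Phi(Z_k)-\Phi_\opt\ge\frac r2\Big((a-\lambda)^2-\big(\mu-\lambda+p(a-\mu)\big)^2\Big)\ge(1-p)\,r(a-\mu)\Big(\mu-\lambda+\frac{a-\mu}2\Big).
\]
If $\mu=\lambda$, then $(Z_\opt)_{11}=a-\lambda$. The first coordinate vector has projections of norm at most $\sqrt p$ onto $\cU_{k-1}$ and $\cU_k$. So $|(Z_k)_{11}|\le p\|Z_k\|\le p(a-\lambda+\lambda/k)=o(\eta)$ by \eqref{sv1}.
\end{proof}

\section{Conclusions and Future Work}

The RRSS iteration preserves the Loewner order on the matrices $P_k^2$. Combined with a bound along single vectors, this determines the limit and the exact rate for every input and every initial subspace. The genericity and sign assumptions of \cite{PBA} are not needed for the fitted matrices, and Algorithm \ref{alg} removes them for the factors as well. Formula \eqref{rho0} also shows that raising $r$ above the rank of the unrestricted solution never improves the asymptotic rate, and worsens it when $s_{q+1}/\lambda>\lambda/s_q$.

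Our lower bounds concern this iteration only. Block Krylov methods have better gap-free guarantees for low-rank approximation \cite{MM}, and it would be useful to know whether an accelerated form of \eqref{step} obeys a similar comparison principle. We have also kept $X$ fixed throughout. Extending the explicit bounds to a slowly varying input would cover the warm starts used in practice.

\end{document}
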